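# The sharp exponent 3/2 for 4-polytopes with polynomially bounded coordinates, and the minimax location of a sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the location of a sphere in space so that its largest weighted distance to $n$ fixed points is minimized. For a given radius, the problem is governed by a four-dimensional polytope. We prove that a 4-polytope with $n$ integer vertices of polynomial size has at most $n^{3/2+o(1)}$ facets that are not simplices, and that the exponent is best possible. If such a polytope is simplicial, all but $n^{3/2+o(1)}$ of its edges lie in exactly four facets. For integer data of polynomial size, this yields an exact procedure for a given radius with expected time $O(n^{15/8+\epsilon})$. With a variable radius, the problem is shown to be 3SUM-hard, even for unit weights.

## 1 Introduction

This paper concerns the placement of a sphere in three-dimensional space as close as possible, in the minimax sense, to $n$ weighted points. Following Brimberg et al. [9], who treat circles in the plane, we distinguish two versions:

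Model 1: The radius is prescribed, and only the center is sought.

Model 2: Both the center and the radius are sought.

With unit weights, Model 2 is the sphericity test of metrology, which asks for the thinnest spherical shell containing the measurements. Model 1 tests a part against its nominal radius.

In the plane, with unit weights, Duncan et al. [11] solve Model 1 in $O(n\log n)$ time, and Agarwal and Sharir [5] solve Model 2 in $O(n^{3/2+\epsilon})$ expected time. In space, Agarwal et al. [2] find the thinnest shell in slightly subcubic time, and Chan [10] reduces this to $O(n^2)$ by lifting the problem to a polytope. Lifting also solves Model 1 in roughly quadratic time. The polytope is then four-dimensional, and may have quadratically many faces.

This raises the question of how irregular a 4-polytope can be. In the familiar quadratic examples, such as cyclic polytopes, the facets are arranged like the squares of a grid. Erickson conjectured that $n$ vertices never allow $\Omega(n^2)$ non-simplex facets. Ziegler asked, in dual form, whether more than $O(n)$ edges of a simplicial 4-polytope can fail to lie in exactly four facets. Both questions are discussed by Nevo et al. [18], who construct polytopes with $\Omega(n^{3/2})$ such facets or edges. They refute Erickson's conjecture for polyhedral 3-spheres and leave it open for polytopes.

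Our main result, Theorem 1, shows that 3/2 is the true exponent for non-simplex facets when the coordinates are integers of polynomial size. The upper bound also applies to Ziegler's question, and persists for coordinates of $o(\log^2 n)$ bits. The proof moves the middle vertices of a family of triangles into one hyperplane, where three-dimensional convexity applies. When the error of this move is harmful, the minors of a matrix of rank at most five become much smaller, which cannot happen often.

Theorem 2 uses this structure to solve the weighted Model 1 exactly in $O(n^{15/8+\epsilon})$ expected time, for integer data of polynomial size.

Theorem 3 shows that Model 2 is 3SUM-hard on such data, even with unit weights. A related reduction for the 2-center problem is given by Blank et al. [8]. Alman and Vassilevska Williams [6] have solved 3SUM in subquadratic time, so this is no longer evidence for a quadratic lower bound. However, the best manuscript bound that we have found for 3SUM is $O(n^{1.921})$ [20], and extending Theorem 2 to Model 2 would improve it.

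We do not prove the exponent 3/2 for arbitrary real coordinates, and we do not claim that the exponent 15/8 is optimal.

## 2 Notation

The fixed points are $A_j\in\mathbb R^3$, with weights $w_j>0$, for $j=1,\ldots,n$. A sphere has center $X$ and radius $r$, and $d$ denotes Euclidean distance.

The *height* of a reduced fraction $p/q$ is $\max(|p|,|q|)$. A fixed rational expression in numbers of height at most $U\ge2$ has height $U^{O(1)}$. A rational number is *small* if its height is $n^{O(1)}$. Distinct roots of polynomials of bounded degree with small coefficients are at least $n^{-O(1)}$ apart. Implied constants may depend on these exponents and on $\epsilon>0$.

The facets of a simplicial 4-polytope are called *tetrahedra*. The link of a vertex is a triangulated 2-sphere. The link of an edge is a cycle, whose length is the *degree* of the edge. With $n$ vertices there are $O(n^2)$ tetrahedra, and by Euler's formula there are exactly $n$ more edges than tetrahedra.

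Algorithms run on a real RAM that draws random reals and solves equations of bounded degree. We use the following known results.

(T1) For a finitely supported probability measure on $\mathbb R^4$, a sample of size $k\ge2$ meets every open halfspace of mass at least $c\log k/k$ with probability at least 3/4. Here $c$ is an absolute constant [14].

(T2) An intersection of $n$ halfspaces in $\mathbb R^4$ can be preprocessed in $O(n^{7/4+\epsilon})$ time so that the point where a ray leaves it is found in $O(n^{1/8+\epsilon})$ time [3].

(T3) A set of $N$ weighted points in the plane can be preprocessed in $O(N^{1+\epsilon})$ expected time so that the weight in a semialgebraic range of bounded complexity is found in $O(N^{1/2+\epsilon})$ time. The points in the range can be reported at constant extra cost each [4].

(T4) For $m$ circles in $\mathbb R^3$ and a constant $D$, there is a nonzero polynomial of degree at most $D$ whose zero set leaves $O(D^3)$ connected regions, each meeting $O(m/D^2)$ circles [13]. The polynomial and the regions can be found in $O_D(m)$ expected time [1].

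(T5) Linear and convex quadratic programs in fixed dimension take linear time [17].

## 3 Polytopes of dimension four

**Theorem 1**
For every $\epsilon>0$ there is a constant $c$ with the following property. Let $Q$ be a 4-polytope with $n$ vertices whose coordinates are rationals of height at most $U\ge2$, and put
$$M=n^{3/2+\epsilon}\,2^{c\sqrt{\log U}}.$$

(i) If $Q$ is simplicial, some set of $O(M)$ edges contains a side of every triangle, and all but $O(M)$ edges have degree four.

(ii) In any case, only $O(M)$ facets of $Q$ are not simplices.

### 3.1 Edge-disjoint triangles

We begin with a variant of the shallow cutting lemma of Matoušek [16].

**Property 1**
Let $\mu$ be a finitely supported measure of mass at most 1 on $\mathbb R^4$, and let $m\ge4$. Consider a finite family of linear forms $f$ with $\mu\{f<0\}\le1/m$. There are $O(m)$ *containers*, each a union of at most four open linear halfspaces of mass $O(\log m/m)$, such that for at least a quarter of the forms the set $\{f<0\}$ lies in a container.

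Proof:
Place the missing mass at the origin and sample $\lfloor m/2\rfloor$ points. Each form is nonnegative on the sample with probability at least 1/2. Hence, with probability at least 1/3, a quarter of the forms are. Fix a sample for which this and (T1) both hold.

The linear forms nonnegative on the sample make up a cone. Its intersection with each orthant is a cone over a polytope of dimension at most three with $O(m)$ facets. It is therefore covered by $O(m)$ subcones with at most four generators each. For each subcone, take the union of the halfspaces on which a generator is negative. These halfspaces miss the sample, so they have the required mass. A nonnegative combination of generators is negative only where some generator is. ◇

Now let $Q$ be simplicial. Choose a linear function $x$, with coefficients of height $U^{O(1)}$, that takes distinct values on the vertices. For each triangle $T$, choose a tetrahedron containing it. Let $h_T$ be the affine function, given by the usual determinant, that vanishes on this tetrahedron and is positive at all other vertices.

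Fix $\tau\in(0,1)$, and put $\theta=\tau^2/5$ and $\eta=\theta^2/3$. A *system* consists of vertex classes $V_1,V_2,V_3$ and a family $\mathcal T$ of edge-disjoint triangles with one vertex in each class. We require that $x(V_1)<x(V_2)<x(V_3)$, and that the diameter of $x(V_2)$ be at most $\eta$ times each of the two gaps between the classes. The *volume* of the system is $|V_1||V_2||V_3|$. A subsystem is obtained by passing to subsets.

The matrix $(h_T(p))$, with rows $T\in\mathcal T$ and columns $p\in V_i$, has rank at most five. Let $D_{ik}$ be the largest absolute value of its minors of order $k\le5$, or zero if there are none. Put $S_i=D_{i1}$. These numbers cannot increase in a subsystem.

A subsystem is a *drop* if some positive $D_{ik}$ falls to at most $\tau D_{ik}$. The *depth* of a system is the greatest length of a chain of successive drops starting from it. Subsystems have no greater depth, and drops have smaller depth. All minors have height $U^{O(1)}$, so every depth is
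$$O\bigl(1+\log U/\log(1/\tau)\bigr).\tag{1}$$

In the next two properties, $\mathcal T$ is nonempty and each class has at least five points. Thus every $S_i$ is positive.

**Property 2**
There are subsets $V_i'\subseteq V_i$, and a family $\mathcal T'\subseteq\mathcal T$ with vertices in these subsets, such that:

(a) the family $\mathcal T\setminus\mathcal T'$ is covered by at most $3(m+1)$ drops;

(b) for each $T\in\mathcal T'$ and each $i$, fewer than $|V_i|/m$ points $p\in V_i'$ satisfy $h_T(p)\le\theta S_i$.

Proof:
Fix $i$, and let $k$ be the rank of its matrix. Call a set of columns *flat* if all minors of order $k$ in these columns have absolute value at most $\tau D_{ik}$. Remove flat sets of at least $|V_i|/m$ columns for as long as possible, and let $V_i'$ be the remainder.

Discard the triangles having a removed vertex, and those with $\max_{V_i}h_T\le\tau S_i$. They are covered by at most $m+1$ drops. Doing this for each of the three original matrices gives (a).

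Let $T$ remain, and choose $p_0\in V_i$ with $h_T(p_0)>\tau S_i$. Take any minor $\Delta$ of order $k$ whose columns satisfy $h_T(p)\le\theta S_i$. Border it with row $T$ and column $p_0$. The resulting determinant is zero, and expansion along the new row gives
$$\tau S_i|\Delta|\le k\theta S_iD_{ik}.$$
Thus $|\Delta|\le\tau D_{ik}$. The columns counted in (b) are therefore flat, and there are fewer than $|V_i|/m$ of them. ◇

**Property 3**
At least a quarter of $\mathcal T'$ is covered by $O(m\log m)$ subsystems, each with $O(\log^2m/m^2)$ times the original volume.

Proof:
Let $s_1\le s_2\le s_3$ be the numbers $S_i$ in increasing order. We consider two cases.

(i) $s_1\le\theta s_2$.

Let $z$ be the centroid of the class belonging to $s_1$. Then $0<h_T(z)\le s_1$ for all $T$. For the other two classes, give mass $1/(2|V_i|)$ to each vector $p-z$ with $p\in V_i'$.

The linear part $f_T$ of $h_T$ satisfies $f_T(p-z)=h_T(p)-h_T(z)$. This is negative when $p$ is a vertex of $T$. It is negative only if $h_T(p)<\theta s_2$, so $\{f_T<0\}$ has mass at most $1/m$ by Property 2(b).

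Apply Property 1. Each container selects a fraction $O(\log m/m)$ of each of the two classes. Together with the whole remaining class, these form a subsystem as required.

(ii) $s_1>\theta s_2$.

Take $p,p'$ from the classes belonging to $s_1,s_2$, and put $v=(p-p')/(x(p)-x(p'))$. Choose $x_0\in x(V_2)$, and let $H$ be the hyperplane $x=x_0$. Move each $b\in V_2$ to
$$\tilde b=b-(x(b)-x_0)v\in H.$$
Since $|h_T(p)-h_T(p')|\le s_2$, the separation of the classes gives
$$|h_T(\tilde b)-h_T(b)|\le\eta s_2.$$

For $a\in V_1'$ and $c\in V_3'$, let $[ac]$ be the point where the segment $ac$ crosses $H$. Give mass $1/(3|V_1||V_3|)$ to each $[ac]$, and mass $1/(3|V_2|)$ to each $\tilde b$ with $b\in V_2'$. Let $f_T$ be the restriction of $h_T-2\eta s_2$ to $H$. In homogeneous coordinates, it is a linear form on $\mathbb R^4$.

If $T=abc$, then $f_T$ is negative at $\tilde b$ and at $[ac]$. In general, $f_T(\tilde b)<0$ implies
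$$h_T(b)<3\eta s_2=\theta^2s_2<\theta s_1,$$
and $f_T([ac])<0$ implies the same bound for $h_T(a)$ or $h_T(c)$. By Property 2(b), $\{f_T<0\}$ has mass at most $1/m$.

Apply Property 1. Each container selects a fraction $O(\log m/m)$ of $V_2$. It remains to cover the pairs in each of its halfspaces $\{f<0\}$ by product sets. Extend $f$ affinely from $H$ to $\mathbb R^4$. Then $f([ac])<0$ is equivalent to
$$\frac{f(a)}{x_0-x(a)}+\frac{f(c)}{x(c)-x_0}<0.$$
Sort $V_1'$ and $V_3'$ by these two terms. If the pair in positions $(i,j)$ satisfies the inequality, so do all pairs $(i',j')$ with $i'\le i$ and $j'\le j$. Hence $ij=O(\log m/m)|V_1||V_3|$.

Divide the positions $i>|V_1|/m$ into $O(\log m)$ dyadic ranges, and let the other positions form one more range. The pairs from each range lie in a product set of size $O(\log m/m)|V_1||V_3|$. This gives the required subsystems. ◇

**Property 4**
Every family of edge-disjoint triangles of $Q$ has size $O(M)$.

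Proof:
Put $\gamma=1/2+\epsilon/3$. Choose the constant $m$ so large that the $\gamma$-th powers of the volume ratios in Property 3 sum to at most 1/8. Put $\Gamma=6(m+1)$. We claim that a system of depth $k$ and volume $W$ satisfies
$$|\mathcal T|\le\Gamma^{k+1}W^\gamma.\tag{2}$$

The triangles through one vertex form a matching between the other two classes. Thus $|\mathcal T|\le4\sqrt W$ if some class has at most four points. Otherwise, Properties 2 and 3 and induction on $k+W$ give
$$|\mathcal T|\le3(m+1)\Gamma^kW^\gamma+4\cdot\tfrac18\Gamma^{k+1}W^\gamma,$$
which is (2).

Now take an arbitrary edge-disjoint family. Write each triangle as $abc$ with $x(a)<x(b)<x(c)$. Classify it by which gap is smaller, and by the power of two $\delta$ for which that gap lies in $[\delta,2\delta)$. There are $O(\log U)$ types. Fix one, say with the left gap smaller.

Cut the axis into intervals $J$ of length $\eta\delta/2$, and define three classes for each $J$:

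- $V_1^J$ consists of the vertices to the left of $J$, at distance between $\delta/2$ and $2\delta$.
- $V_2^J$ consists of the vertices in $J$.
- $V_3^J$ consists of the vertices to the right of $J$, at distance at least $\delta/2$.

These classes define systems covering the given type. Each vertex lies in $O(1/\eta)$ of the sets $V_1^J$. By the Cauchy–Schwarz inequality,
$$\sum_JW_J^\gamma\le n^{1/2+\epsilon}\sum_J\sqrt{|V_1^J||V_2^J|}=O(n^{3/2+\epsilon}\eta^{-1/2}).$$
Take $\tau=2^{-\sqrt{\log U}}$ and apply (1) and (2). ◇

### 3.2 Edges and facets

Take a maximal family of edge-disjoint triangles, and call their edges *marked*. There are $O(M)$ marked edges, and every triangle has one. Hence every tetrahedron has at least two. Call a tetrahedron *pure* if it has exactly two and they are opposite. Call it *regular* if, in addition, its four unmarked edges have degree four.

**Property 5**
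All but $O(M)$ tetrahedra are regular, and all but $O(M)$ edges have degree four.

Proof:
An impure tetrahedron contains a triangle with two marked edges meeting at a vertex $c$. That triangle is an edge of the link of $c$ between marked neighbours of $c$. By planarity, there are at most three such link edges per marked edge at $c$. Thus $O(M)$ tetrahedra are impure.

Let there be $N$ tetrahedra. There are at least $N-O(M)$ unmarked edges, and their degrees sum to at most $4N$. So, summing over unmarked edges,
$$\sum(\deg e-4)\le O(M).$$

Suppose all tetrahedra around an unmarked edge $ab$ are pure. Exactly every second vertex of its link is then a marked neighbour of $a$, so its degree is even. Consequently only $O(M)$ terms of the sum are negative, and each of these equals $-1$.

It follows that $\sum|\deg e-4|=O(M)$. The unmarked edges of degree other than four therefore have total degree $O(M)$, which proves both statements. ◇

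Proof of Theorem 1:
Part (i) is now established. For (ii), translate the centroid of five affinely independent vertices to the origin. Replace each vertex $v$ by $v/(1+\delta k_v)$, with $k_v\in\{1,\ldots,n^5\}$. This perturbs the right-hand sides of the polar polytope.

Concurrence of five polar hyperplanes imposes a nontrivial linear equation on the $k_v$, so some choice avoids all concurrences. For sufficiently small $\delta$, the new polytope is simplicial and its boundary is combinatorially a triangulation of the facets of $Q$. The relevant sign conditions are linear in $\delta$, and $n\le U^{O(1)}$, so $\delta=U^{-O(1)}$ suffices. Mark the edges of the new polytope as above.

Only $O(M)$ facets of $Q$ contain an impure tetrahedron. Every other non-simplex facet contains adjacent pure tetrahedra $abcd$ and $abce$. Let $ab$ be the marked side of $abc$. Then $cd$ and $ce$ are marked. In the link of $c$, draw an arc from $d$ to $e$ across $ab$.

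Arcs from different facets do not cross, and at most two facets of $Q$ contain $c,d,e$. By planarity, there are at most six arcs per marked edge at $c$. Summing over $c$ proves (ii). ◇

The following variant of the construction of Nevo et al. [18] has small coordinates. It shows that the exponent in (ii) is sharp, and hence so is the exponent for the number of marked edges.

**Property 6**
For infinitely many $n$, there is a 4-polytope with $n$ vertices, integer coordinates of size $O(n^2)$, and $\Omega(n^{3/2})$ non-simplex facets.

Proof:
Put $\omega=2k(k+1)$. Let $\psi$ be the piecewise linear function through the points $(\pm i(i+1),\,i(i-1))$, for $1\le i\le k$. Define a convex function by
$$f(s\omega+u)=s^2\omega+2su+\psi(u),\qquad 1\le s\le k,\quad |u|\le\omega/2.$$
For $1\le i<k$, one segment of its graph lies on the line
$$\ell_{si}(s\omega+u)=s^2\omega+2su+\frac{iu}{i+1}-i.$$
At $s'\omega$, the difference $f-\ell_{si}$ equals $i$ if $s'=s$, and exceeds $i$ otherwise.

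For each vertex $(y,f(y))$ of the graph, take the points $(2y,0,1,2f(y))$ and $(0,2y,-1,2f(y))$. Add the points
$$b_{st}=(s\omega,\ t\omega,\ 0,\ (s^2+t^2)\omega-k),\qquad1\le s,t\le k.$$
The convex hull has $\Theta(k^2)$ vertices, with coordinates $O(k^4)$.

If $i+j=k$, the hyperplane through the first copy of $\ell_{si}$ and the second copy of $\ell_{tj}$ supports the hull. It contains the four endpoints of the two segments, which are vertices, and $b_{st}$, which lies outside their hull. This gives $k^2(k-1)$ facets with five vertices. ◇

### 3.3 Grids

A *grid* consists of two sequences $a_0,\ldots,a_p$ and $c_0,\ldots,c_q$ whose members are all distinct. Its *cells* are the sets $\{a_{i-1},a_i,c_{j-1},c_j\}$, arranged in $p$ rows and $q$ columns. The first and last rows and columns form its *rim*.

A grid is *solid* if all its cells are tetrahedra. A tetrahedron is *$K$-deep* if it is the central cell of a solid grid with $p=q=2K+1$.

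**Corollary 1**
If $Q$ is simplicial and $K\ge1$, all but $O(MK^2)$ tetrahedra are $K$-deep.

Proof:
Consider walks that take at most $K$ steps around an edge, and then at most $K$ steps around the opposite edge of the tetrahedron reached. Each tetrahedron starts $O(K^2)$ such walks, and the reverse of such a walk has the same form. Exclude the tetrahedra from which a walk reaches an irregular one. Exclude also those with a marked edge of degree at most $2K+1$. This removes $O(MK^2)$ tetrahedra.

Let $a_0a_1c_0c_1$ remain, with $a_0a_1$ and $c_0c_1$ marked. The links of these two edges give sequences $c_{-K},\ldots,c_{K+1}$ and $a_{-K},\ldots,a_{K+1}$, each without repetitions. We show by induction on $|i|+|j|$ that
$$\sigma_{ij}=\{a_i,a_{i+1},c_j,c_{j+1}\}$$
is a tetrahedron for $|i|,|j|\le K$. This holds if $ij=0$. By symmetry, let $i,j\ge1$.

The tetrahedron $\sigma_{i-1,j-1}$ is reached by one of the walks, so it is regular. Its edge $a_{i-1}a_i$ is marked, being opposite to $c_0c_1$ in $\sigma_{i-1,0}$. Hence $a_ic_j$ has degree four. By induction, the link of $a_ic_j$ contains the path $a_{i+1},c_{j-1},a_{i-1},c_{j+1}$. The edge closing this cycle gives $\sigma_{ij}$. ◇

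## 4 Sphere of fixed radius

We now turn to Model 1, with radius $r_0$.

Problem FW: minimize $g(X)=\max_j\,w_j|d(X,A_j)-r_0|$ over $X\in\mathbb R^3$.

**Theorem 2**
If the coordinates, the weights and $r_0$ are integers of size $n^{O(1)}$, Problem FW can be solved exactly in $O(n^{15/8+\epsilon})$ expected time.

### 4.1 Reduction to a polytope

For $Y=(X,z)\in\mathbb R^4$, put $\varphi(Y)=|X|^2-z$. This function is convex, and is not constant on any segment.

Problem D: given a polytope $P$ by $n$ constraints $\langle u_i,Y\rangle\le\beta_i$ with small coefficients, including a box $[-B,B]^4$, find a vertex with $\varphi\ge0$ or report that none exists.

**Property 7**
Problem FW reduces to $O(\log n)$ instances of Problem D of size $O(n)$, with $O(n\log n)$ additional time.

Proof:
Choose a box of polynomial size containing $(X,|X|^2)$ for every optimal $X$. Let $P(t)$ be the part of the box where, for all $j$,
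$$\max(0,r_0-t/w_j)^2\le z-2\langle X,A_j\rangle+|A_j|^2\le(r_0+t/w_j)^2.$$
The optimal value $g^*$ is at most $t$ exactly when $\varphi$ vanishes somewhere on $P(t)$. Equivalently, $\min_{P(t)}\varphi\le0$ and some vertex has $\varphi\ge0$. These conditions are tested by (T5) and Problem D.

Each of the two witnesses is the unique minimizer of $\varphi$ on a flat defined by a set $\sigma$ of at most four independent constraints. Denote this point by $Y_\sigma(t)$. It solves a linear system whose matrix is independent of $t$. It is thus continuous in $t$, and of degree at most two between the values $r_0w_j$.

Call $t$ *critical* if it is 0, some $r_0w_j$, or a root of a nonzero polynomial expressing $\varphi$ or a constraint slack at some $Y_\sigma(t)$. The validity of witnesses is constant between critical values, so $g^*$ is critical. Distinct critical values are at least $n^{-O(1)}$ apart.

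Bisection therefore gives small rationals $t_0\le g^*<t_1$ enclosing no other critical value. The two sets $\sigma$ found for $t_1$ remain valid on $(g^*,t_1]$, and by continuity at $g^*$. Hence $g^*$ is the least $t\in[t_0,t_1]$ at which both are valid. It is found by solving $O(n)$ inequalities of bounded degree. A zero of $\varphi$ on the segment between the two witnesses gives an optimal center. ◇

In Problem D we may assume that $P$ is nonempty, by (T5). We remove degeneracies in the manner of Emiris and Canny [12]. Replace $u_i$ by $u_i+\delta(i,i^2,i^3,i^4)$, and $\beta_i$ by $\beta_i+5B\delta i^5$. The resulting polytope $P_\delta$ contains $P$ in its interior.

The determinant of any four normals, or of any five constraint rows, is a polynomial in $\delta$ with a nonzero Vandermonde leading coefficient. Choose $\delta=n^{-O(1)}$ so that no such determinant, no coordinate of a normal, and no value of $\varphi$ at an intersection of four hyperplanes changes sign on $(0,\delta]$. Then $P_\delta$ is simple, any four normals are independent, and every normal has a nonzero last coordinate.

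If $P$ has a point with $\varphi\ge0$, then $P_\delta$ has a vertex with $\varphi>0$. Conversely, such a vertex tends, as $\delta\to0$, to a point of $P$ with $\varphi\ge0$. A linear program in the direction of the gradient there gives a vertex of $P$ with $\varphi\ge0$.

We now write $P$ for $P_\delta$ and seek a vertex with $\varphi>0$. For a set $\sigma$ of four constraints, let $Y_\sigma$ be the common point of their hyperplanes. The sets with $Y_\sigma\in P$ are the tetrahedra of a simplicial polytope polar to $P$. That polytope has small coordinates, so Section 3 applies with $M=O(n^{3/2+\epsilon})$. Passing to an adjacent tetrahedron, or checking whether a set is a tetrahedron, takes one query of type (T2).

### 4.2 Testing a grid

A grid of constraints *passes* if $\varphi(Y_\sigma)\le0$ for every cell $\sigma$, and all the determinants
$$\det(u_{a_{i-1}},u_{a_i},u_{c_{j-1}},u_{c_j})$$
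have the sign of the first one. The second condition says that the normal cones of adjacent cells lie on opposite sides of their common face. It holds automatically for a solid grid.

**Property 8**
For a grid with $p,q\le K$, we can confirm that it passes, or find a violating cell, in $O(K^{3/2+\epsilon})$ expected time.

Proof:
Choose $\kappa=n^{-O(1)}$ below every positive value $\varphi(Y_\sigma)$, and let $\Omega=\{\varphi\le\kappa\}$. Each row or column defines a 2-plane, oriented by its two normals. If the plane misses the interior of $\Omega$, all its cells violate. Otherwise it meets $\Omega$ in a disk, whose boundary projects to a circle in $\mathbb R^3$. Colour the circles of rows red and those of columns blue.

A red and a blue circle are disjoint, and their linking number is the intersection number of their disks. This is zero if $\varphi(Y_\sigma)>0$. Otherwise, with a suitable orientation convention, it is the sign of the determinant of the cell. The sum of all red–blue linking numbers thus decides whether the grid passes. Repeated halving of the rows locates a violation.

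It remains to compute this sum. Apply a random rotation, and independent random translations shorter than half the red–blue distances, which are at least $n^{-O(1)}$. The circles then project to ellipses in the plane that cross transversally, with no three concurrent. The sum is the signed number of crossings at which red passes over blue.

First, suppose heights are ignored. The signed number of red–blue crossings among $N$ $x$-monotone arcs of the ellipses can then be found in $O(N^{3/2+\epsilon})$ time. Indeed, the contribution of two arcs is, up to their directions, the change in the indicator "red lies north of blue" between the ends of their common $x$-range. Each such end belongs to one of the arcs, with ties assigned by a fixed rule. It therefore suffices to count, with signs, the endpoints of the other colour north and south of each arc, using (T3). Each endpoint lies on $O(1)$ other arcs, and these incidences are reported and treated individually.

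To include heights, we adapt the level argument of Aronov and Sharir [7] and Sharir and Zahl [19]. A subproblem has $m$ circles, each with $O(\log K)$ active open arcs. It asks for the signed number $\Lambda$ of active crossings with red over blue. Take the polynomial $F$ of (T4).

The vertical lines on which $F$ vanishes identically project into a curve of degree at most $D$. Treat the $O(D)$ ellipses contained in that curve directly, and delete them. Away from these lines, define the *level* of a point as the number of distinct zeros of $F$ below it, plus 1/2 if it is itself a zero.

Cut each remaining circle at $O_D(1)$ points so that the level is defined and constant on each piece, and each piece lies in one region or in the zero set. Crossings at cut points are reported by (T3) and evaluated directly.

At any other crossing, unequal levels determine which arc is higher, and equal levels imply that both points lie in the same region. Let $\Lambda^>$ be the signed number of crossings at which red has the higher level. For the remaining crossings, we have
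$$\Lambda=\Lambda^>+\sum_R(\Lambda_R-\Lambda_R^>),$$
where the subscript restricts both arcs to the region $R$.

The terms $\Lambda^>$ and $\Lambda_R^>$ require $O_D(1)$ counts without heights. The terms $\Lambda_R$ are $O(D^3)$ subproblems with $O(m/D^2)$ circles each. For large constant $D$, this recurrence gives the stated bound. ◇

### 4.3 Solution procedure

Choose $L$ with $2^L=\Theta(n^{1/4})$, and put $K_l=2^l\lceil\ln n\rceil$. Give each constraint an independent random *rank*, which is at least $l$ with probability $2^{-l}$.

For $1\le l\le L$, a *block of order $l$* is a grid with $4\le p,q\le2K_l$, whose rim cells are tetrahedra, and whose members of rank at least $l$ are exactly its four ends. An *outer triple* of a block is a three-element subset of exactly one cell.

**Algorithm 1 (exact solution of Problem D):**

Step 1.
Build the structure (T2). Find one tetrahedron by linear programming, and put it in a queue.

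Step 2.
If the queue is empty, stop: no vertex has $\varphi>0$. Otherwise remove a tetrahedron $\sigma$. If it is already finished, repeat this step.

Step 3.
For $l=L,\ldots,1$, try each splitting of $\sigma$ into two edges. Extend each edge along the link of the other, by at most $2K_l$ steps each way, until both ends have rank at least $l$.

Check whether the result is a block of order $l$ with $\sigma$ on its rim. In the first iteration, $\sigma$ may be any cell of the block. If so, apply Property 8. If the block passes, accept it and go to step 4. If the violating cell is a tetrahedron with $\varphi>0$, stop and return it. Otherwise try the next choice.

Step 4.
If a block was accepted, declare its rim cells finished, and queue their neighbours across the outer triples. If none was accepted, return $\sigma$ when $\varphi(Y_\sigma)>0$. Failing that, accept $\sigma$ alone, declare it finished, and queue its four neighbours. Return to step 2. ◇

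The inner cells of an accepted block need not be tetrahedra. The next result shows that this does no harm.

**Property 9**
If the queue becomes empty, then $\varphi\le0$ on $P$.

Proof:
Consider the cones spanned by the normals of all accepted cells, including tetrahedra accepted alone. Every three-dimensional face of such a cone has an accepted cone on each side. Within a block this follows from the determinant condition. Elsewhere it holds because every queued tetrahedron is eventually an accepted cell.

Remove from $\mathbb R^4$ the cones spanned by at most two normals. The remainder is connected and dense, and the accepted cones cover a nonempty, open and closed part of it. They therefore cover $\mathbb R^4$.

For $Y\in P$, choose an accepted cell $\sigma$ whose cone contains $\nabla\varphi(Y)$. The constraints in $\sigma$ give $\langle\nabla\varphi(Y),Y_\sigma-Y\rangle\ge0$. By convexity, $\varphi(Y)\le\varphi(Y_\sigma)\le0$. ◇

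**Property 10**
The expected number of executions of step 3 is $O(n^{3/2+\epsilon})$.

Proof:
Call a block a *tile* if it extends, by one member at each of its four ends, to a solid grid. All edges $a_ic_j$ of a tile have degree four.

Suppose a rim cell of a block of order $l'$ belongs to a tile of order $l$. Consider a boundary row of the block through this cell; columns are symmetric. The edge common to the row has degree at least five, so it is a row or column edge of the tile. This has two consequences.

(a) If $l'\le l$, the block is contained in the tile. Indeed, the two rows follow the same link, and the row of the block cannot pass a member of rank at least $l$. Thus a corner of the block lies in the tile, and the same argument applies to its column.

(b) If an outer triple of the block separates two cells of the tile, then $l'<l$. In that case, an end of the block is an inner member of the tile.

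We claim that whenever step 3 treats a cell of a tile of order $l$, it stops or accepts a block of order at least $l$. Assume that this has held so far. Then no cell of the tile has been accepted alone, and no block of lower order inside it has been accepted. By (a) and (b), step 4 has never queued an inner cell of the tile. The current cell is thus on its rim, or is the initial tetrahedron.

The tile is therefore tried at order $l$, unless the step ends earlier. Being solid, it either passes or yields a vertex with $\varphi>0$. This proves the claim.

Let $l(\sigma)$ be the largest $l\in\{1,\ldots,L\}$ for which $\sigma$ is $K_l$-deep, or zero if there is none. Call $\sigma$ *special* if it lies in no tile of order $l(\sigma)$, or has two members of rank at least $l(\sigma)$. By the claim and (a), all tetrahedra accepted alone and all corners of accepted blocks are special.

Every nonfinal execution accepts a new tetrahedron or a new block, and a tetrahedron is a corner of $O(L)$ blocks. It therefore suffices to count special tetrahedra.

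Let $l=l(\sigma)\ge1$, and fix a solid grid showing that $\sigma$ is $K_l$-deep. In each of its four directions, the first $K_l$ members include one of rank at least $l$, except with probability at most $1/n$. The nearest such members bound a tile unless $p\le3$ or $q\le3$. That event requires two of a bounded number of members to have rank at least $l$. Hence $\sigma$ is special with probability $O(4^{-l})$.

By Corollary 1, the expected number of special tetrahedra is
$$O\Bigl(n^24^{-L}+\sum_{l=0}^{L-1}MK_{l+1}^24^{-l}\Bigr)=O(n^{3/2}+M\log^3n).$$
The logarithmic factors are absorbed by adjusting $\epsilon$. ◇

Proof of Theorem 2:
An execution of steps 3 and 4 makes $O(K_L)$ queries of type (T2), and $O(L)$ tests of grids with sides $O(K_L)$. It takes $O(n^{3/8+\epsilon})$ expected time. The theorem follows from Properties 7, 9 and 10, after adjusting $\epsilon$. ◇

## 5 Sphere of variable radius

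With unit weights, the best radius for a given center is the mean of the largest and smallest distances. Model 2 thus becomes

Problem VU: minimize $W(X)=\max_jd(X,A_j)-\min_jd(X,A_j)$.

Convolution-3SUM asks whether integers $s_0,\ldots,s_{n-1}$ satisfy $s_i+s_j=s_{i+j}$ for some $i,j$. Integer 3SUM has a randomized reduction to it with a logarithmic loss in running time [15, Theorem 1.6].

**Theorem 3**
Convolution-3SUM on $n$ integers of size $n^{O(1)}$ reduces in linear time to Problem VU on $O(n)$ points of $\mathbb R^3$ with integer coordinates of size $n^{O(1)}$.

Proof:
Let $N\ge1$ be an integer bounding all $|s_i|$. Put $\gamma=1/(100N^2)$, $y_i=i+\gamma s_i$, and $S=\{y_0,\ldots,y_{n-1}\}$. With $y_{-1}=-10n$ and $y_n=10n$, define
$$\psi(y)=\max_{-1\le i<n}(y-y_i)(y_{i+1}-y),\qquad\chi(y)=\max_{k\in\mathbb Z,\,|k|\le n}-(y-k)^2.$$
The function $\psi$ vanishes on $S$, and $\psi(y)\ge\operatorname{dist}(y,S)/4$ for $|y|\le9n$.

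Both $\hat\psi(y)=y^2+\psi(y)$ and $\hat\chi(y)=y^2+\chi(y)$ are maxima of $O(n)$ affine functions. For $\xi\in\mathbb R^2$, put
$$F_+=\frac{|\xi|^2}4+\frac{\hat\psi(\xi_1)}4,\qquad G_+=\frac{|\xi|^2}2-\frac{\hat\psi(\xi_2)}4,$$
$$F_-=\frac{|\xi|^2}4+\frac{\hat\psi(\xi_1+\xi_2)}8,\qquad G_-=\frac{|\xi|^2}2-\frac{\hat\chi(\xi_1-\xi_2)}8.$$
The larger of $F_+-G_+$ and $F_--G_-$ is
$$\Phi(\xi)=\max\Bigl\{\frac{\psi(\xi_1)+\psi(\xi_2)}4,\ \frac{\psi(\xi_1+\xi_2)+\chi(\xi_1-\xi_2)}8\Bigr\}.$$

A solution $(i,j)$ gives $\Phi(y_i,y_j)=0$. If there is no solution, we claim that $\Phi\ge\gamma/200$ whenever $\|\xi\|_\infty\le4n$. Otherwise the first term gives $|\xi_1-y_i|+|\xi_2-y_j|<\gamma/10$ for some $i,j$. Since $\operatorname{dist}(y_i+y_j,S)\ge\gamma$, we obtain $\psi(\xi_1+\xi_2)\ge0.225\gamma$. Also $\chi(\xi_1-\xi_2)\ge-(3\gamma N)^2=-0.09\gamma$. The second term then exceeds $\gamma/200$, a contradiction.

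We next realize these functions as distances. Let $\lambda=\gamma/(Cn^2)$, where $C$ is a large integer constant. Each piece of $F_\pm$ has the form $t+|\xi-u|^2/(2h)$ with $h=2$, and each piece of $G_\pm$ has this form with $h=1$. Here $|u|=O(n)$ and $|t|=O(n^2)$. For each piece, create the fixed point
$$A=(\lambda u,\ \pm(h+\lambda^2t)),$$
using the sign of its function. If $X=(\lambda\xi,\lambda^2\zeta)$, with $|\xi|=O(n)$ and $|\zeta|=O(n^2)$, then
$$d(X,A)=h+\lambda^2\Bigl(t+\frac{|\xi-u|^2}{2h}\mp\zeta\Bigr)+O(\lambda^4n^4).\tag{3}$$
Add four guard points, $(\pm(2-3n\lambda),0,0)$ and $(0,\pm(2-3n\lambda),0)$.

If $(i,j)$ is a solution, take $\xi=(y_i,y_j)$ and $\zeta=(F_+-F_-)/2$. The guards are neither nearest nor farthest, and (3) gives $W(X)\le1+O(\lambda^4n^4)$.

Conversely, suppose $W(X)\le1+\lambda^2$. The fixed points are within Hausdorff distance $O(\lambda n)$ of the eight points $\pm2e_1,\pm2e_2,\pm2e_3,\pm e_3$. Put $s=|X|$. The largest and smallest distances $R,\rho$ from $X$ to those eight points satisfy
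$$R^2\ge s^2+4+4s/\sqrt3,\qquad(\rho+1)^2\le s^2+4+2s.$$
Hence $R-\rho-1\ge0.3s/(2s+4)$, and so $s=O(\lambda n)$.

The points near the third axis now give $W(X)\ge1+2|X_3|-O(\lambda^2n^2)$, so $X_3=O(\lambda^2n^2)$. Thus (3) applies. The guards give
$$W(X)\ge1+\lambda(\|\xi\|_\infty-3n)-O(\lambda^2n^2),$$
so $\|\xi\|_\infty\le4n$. Finally, (3) gives
$$W(X)\ge1+\lambda^2\Phi(\xi)-O(\lambda^4n^4).$$

For large $C$, the instance therefore has a solution exactly when $\inf W\le1+\lambda^2\gamma/400$. All coordinates have a common denominator of size $n^{O(1)}$, and scaling makes them integers. ◇
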